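# A Short Proof of Exponential Convergence of the Testing Error for Tail-Averaged SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Pillaud-Vivien, Rudi and Bach on tail-averaged stochastic gradient descent for kernel least squares: under a low-noise condition, the output is a Bayes classifier except with exponentially small probability. We give a short proof that keeps their step sizes, their burn-in and their exponent, including its spectral term and numerical constants. It reads the observations backwards and uses one convexity inequality and one telescoping sum. When the regression function lies outside the closure of the model, one quantity in their statement must be corrected, and we prove that a correction is necessary.

## 1. Introduction

A classifier only needs the correct sign. When the conditional label probabilities stay away from $1/2$, it is therefore enough to estimate the regression function to a fixed accuracy, and the probability of failing to do so can be exponentially small (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007).

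Pillaud-Vivien, Rudi and Bach (2018), abbreviated PRB below, brought this principle to stochastic gradient descent (SGD). Their main theorem, in their Section 5.2, treats tail averaging with a large constant step size. Its exponent is governed by $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-2}$, where $\Sigma$ is the covariance operator and $\lambda$ the regularization parameter. This trace can be much smaller than its worst case, which is of order $\lambda^{-2}$.

Their argument passes through an abstract recursion with five hypotheses, a double sum of operator covariances, a fourth-moment inequality, Pinelis's Bernstein inequality, and a reduction of the tail average to two full averages. Nitanda and Suzuki (2019) found a shorter argument based on stability, but for decreasing step sizes and with the worst-case dependence on $\lambda$. Our aim is a short proof of the spectral bound itself.

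Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 states a deviation inequality for SGD, and Section 5 turns it into the classification theorem. The proofs are in the appendices.

**Main contributions.** (a) We prove the theorem of PRB (Theorem 2) from two elementary lemmas. The only concentration tools we quote are Markov's inequality and Hoeffding's lemma. (b) The proof avoids two gaps in the original argument, described in Section 3. One of them affects the statement in the misspecified case, where the printed bound is false (Proposition 1).

## 2. Problem Set-up

### 2.1 Generic assumptions

Let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$ and let $g_*(x)=\mathbb E(y|x)$. Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $K$, so that $g(x)=\langle g,K_x\rangle$. We write $\|\cdot\|$ for its norm and for the operator norm, and $\|\cdot\|_\infty$ for the essential supremum in $x$. The assumptions are those of PRB.

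**(A1)** For some $\delta\in(0,1]$, we have $|g_*(x)|\ge\delta$ almost surely.

**(A2)** The space $\mathcal H$ is separable, and $K(x,x)\le R^2$ for all $x$.

**(A3)** The pairs $(x_k,y_k)$, $k\ge1$, are independent with law $\rho$.

### 2.2 Ridge regression

Fix $g_0\in\mathcal H$, usually $0$, and $\lambda>0$. Let $g_\lambda$ minimize $\mathbb E(y-g(x))^2+\lambda\|g-g_0\|^2$ over $\mathcal H$. In terms of the residual $r=y-g_\lambda(x)$, the optimality condition is
$$\mathbb E[rK_x]=\lambda(g_\lambda-g_0).\tag{1}$$

**(A4)** The parameter $\lambda$ is such that $\operatorname{sign}(g_*(x))\,g_\lambda(x)\ge\delta/2$ almost surely.

We use the notation
$$\Sigma=\mathbb E[K_x\otimes K_x],\qquad H=\Sigma+\lambda I,\qquad T=\operatorname{tr}(\Sigma H^{-2}),$$
$$L=R/\lambda,\qquad b=\|g_*-g_\lambda\|_\infty,\qquad \nu=\tfrac12+b^2 .$$

### 2.3 From the norm to the testing error

Let $\mathcal R(g)=\rho\{\operatorname{sign}g(x)\ne y\}$ and $\mathcal R^*=\mathcal R(g_*)$. We have $\|g-g_\lambda\|_\infty\le R\|g-g_\lambda\|$. So, as PRB observe, (A4) forces every $g$ close to $g_\lambda$ to have the sign of $g_*$ almost surely:
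$$\|g-g_\lambda\|<\frac{\delta}{2R}\quad\Longrightarrow\quad\mathcal R(g)=\mathcal R^*.\tag{2}$$

## 3. Examples and Related Work

**Examples.** PRB state their bound with $\|\tilde g_*-g_\lambda\|_\infty$ in place of $b$, where $\tilde g_*$ is the projection of $g_*$ on the closure of $\mathcal H$ in $L_2$. The two quantities are equal if $\mathcal H$ is dense in $L_2$ or if $g_*\in\mathcal H$. This covers all the examples of their Section 3, such as separated classes with independent label noise and a Sobolev kernel.

**The original argument.** Two steps in PRB need repair.

First, the terms to which their Appendix G.2 applies a martingale inequality depend on future observations, so they are not adapted. They become martingale differences in reverse time. Their conditional variances are then random, however, and the computation in PRB bounds only the mean. Lemma 2 below provides a high-probability bound instead.

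Second, their Appendix H uses $|y-\tilde g_*(x)|\le1$, which does not follow from the assumptions. Lemma 1 uses the fact that $y$ lies in an interval of length $2$.

**Later results.** Nitanda and Suzuki (2019) cover smooth losses with bounded derivative and obtain an exponent of order $n\lambda^2\delta^2/R^4$. They leave the spectral refinement aside. Durmus, Moulines, Naumov and Samsonov (2025) prove high-probability bounds for general averaged linear recursions by a perturbation expansion. They work in finite dimension, with step sizes that depend on the dimension and on the confidence level.

**Borrowed ideas.** The reduction (2) and the decomposition (5) come from PRB. So does the in-expectation counterpart of Lemma 2, which follows Dieuleveut, Flammarion and Bach (2017).

The use of $\cosh\|\cdot\|$ is due to Pinelis (1994). Compensating a martingale by its observed squares appears in Fan, Grama and Liu (2015). Martinez-Taboada and Ramdas (2024) combine these two ideas. Lemma 1 is a variant of their supermartingale for binary labels, which we prove by convexity.

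The telescoping in Lemma 2 is in the spirit of the pathwise analyses of least-mean-squares by Cesa-Bianchi, Long and Warmuth (1996) and Hassibi, Sayed and Kailath (1996). We apply it to the averaging weights, whose means are the classical weights of Polyak and Juditsky (1992).

## 4. Stochastic Gradient Descent

Write $K_k=K_{x_k}$. The algorithm starts at $g_0$ and iterates
$$g_k=g_{k-1}-\gamma\big[(g_{k-1}(x_k)-y_k)K_k+\lambda(g_{k-1}-g_0)\big],\qquad 0<\gamma\le\frac1{R^2+2\lambda}.\tag{3}$$
We average over an arbitrary window $0\le m\le n$:
$$\bar g=\frac1N\sum_{i=m}^n g_i,\qquad N=n-m+1.$$
In this section only (A2) and (A3) are assumed.

### 4.1 Reformulation as a backward martingale

Set
$$\tau=1-\gamma\lambda\in[\tfrac12,1),\qquad A_k=\tau I-\gamma K_k\otimes K_k,\qquad \varepsilon_k=(y_k-g_\lambda(x_k))K_k-\mathbb E[rK_x].$$
Then $0\preccurlyeq A_k\preccurlyeq\tau I$. By (1), the recursion (3) reads $g_k-g_\lambda=A_k(g_{k-1}-g_\lambda)+\gamma\varepsilon_k$. For $0\le k\le n$, define the weights
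$$P_k=\gamma\sum_{i=\max(k,m)}^nA_i\cdots A_{k+1},\tag{4}$$
where an empty product is $I$. Unrolling the recursion gives
$$\bar g-g_\lambda=\frac1N\sum_{i=m}^nA_i\cdots A_1(g_0-g_\lambda)+\frac SN,\qquad S=\sum_{k=1}^nP_k\varepsilon_k.\tag{5}$$

Two facts about the weights are used throughout. First, $\|P_k\|\le\gamma/(1-\tau)=1/\lambda$, so $\|P_kK_k\|\le L$. Second, $P_k$ depends only on $x_{k+1},\dots,x_n$. Thus $S$ is a martingale when summed from $k=n$ down to $k=1$. We measure its size by
$$V=\sum_{k=1}^n\|P_kK_k\|^2 .$$

### 4.2 Averaged SGD with constant step size

The first lemma controls $S$ by $V$, and the second controls $V$.

**Lemma 1.** *If $\theta>0$ and $\theta bL\le5/8$, then $\ \mathbb E\big[\cosh(\theta\|S\|)\,e^{-\nu\theta^2V}\big]\le1$.*

**Lemma 2.** *For every $u>0$, with probability at least $1-e^{-u}$, we have $\ V\le\frac{26}5NT+\frac54L^2u$.*

Together they give a Bernstein inequality.

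**Theorem 1 (Deviation of averaged SGD).** *Assume (A2) and (A3). For $t>0$, let*
$$E_t=21(1+b^2)T+\tfrac85(1+2b)Lt .$$
*With probability at least $1-3\exp(-Nt^2/E_t)$,*
$$\|\bar g-g_\lambda\|<\Big(\frac1N\sum_{i=m}^n\tau^i\Big)\|g_0-g_\lambda\|+t .$$

Some comments on these statements:

- The idea behind Lemma 2 (Appendix B.1) is that the weights follow a gradient recursion of their own, backwards in time. Step $k$ of that recursion dissipates an energy of at least $\gamma\|P_kK_k\|^2$. Summing over $k$ bounds $V$ by $2NT$ plus a scalar martingale whose conditional variances have deterministic bounds.
- Lemma 2 is needed only for the spectral term. Lemma 1 and the trivial bound $V\le nL^2$ already give $\mathbb P(\|S\|\ge Nt)\le2\exp(-N^2t^2/(4\nu nL^2))$ for $m\ge1$ and $t\le L$. This is the worst-case $\lambda^2$ rate.

## 5. Exponentially Convergent SGD for the Classification Error

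For $n\ge2$, let $\bar g_n^{\rm tail}=\frac1{\lfloor n/2\rfloor}\sum_{i=\lfloor n/2\rfloor}^ng_i$, normalized as in PRB.

**Theorem 2.** *Assume (A1)–(A4) and run the recursion (3). If $n\ge\frac2{\gamma\lambda}\ln\frac{5R\|g_0-g_\lambda\|}\delta$, then*
$$\mathcal R(\bar g_n^{\rm tail})=\mathcal R^*\quad\text{with probability at least }1-3\exp\big(-\delta^2K_R(n+1)\big),$$
*where*
$$K_R^{-1}=2^9R^2(1+b^2)\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-2}\big)+\frac{32\,\delta R^2(1+2b)}{3\lambda}.$$
*Consequently, $\ \mathbb E[\mathcal R(\bar g_n^{\rm tail})-\mathcal R^*]\le3\exp(-\delta^2K_R(n+1))$.*

The proof is in Appendix C. We add three comments.

- Whenever $\tilde g_*=g_*$, this is exactly the theorem of PRB, with the prefactor $4$ lowered to $3$.
- The full average needs no separate argument. Taking $m=0$ and $t=3\delta/(10R)$ in Theorem 1 gives the same conclusion for it once $n\ge5R\|g_0-g_\lambda\|/(\gamma\lambda\delta)$.
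- When $\tilde g_*\ne g_*$, Theorem 2 still holds, but the version printed in PRB can fail. The next proposition, proved in Appendix D, makes this precise.

**Proposition 1.** *There is a problem satisfying (A1)–(A4), with $g_0=0$ and $\dim\mathcal H=2$, with the following property. If $b$ is replaced by $\|\tilde g_*-g_\lambda\|_\infty$, then both conclusions of Theorem 2 fail for all large $n$, whatever the constant prefactor.*

## 6. Conclusion

Read backwards, the noise in averaged least-squares SGD is a martingale, and an energy balance controls its quadratic variation. These two facts give the exponential rate with its spectral constant. The argument relies on the linearity of the recursion, and we do not know whether it extends to the logistic loss.

## Organization of the Appendix

- **A. Probabilistic lemma:** proof of Lemma 1.
- **B. Proofs of the SGD results:** proofs of Lemma 2 and Theorem 1.
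- **C. Classification error:** proof of Theorem 2.
- **D. The misspecified case:** proof of Proposition 1, which is not used elsewhere.

Throughout, $\mathbb E_k$ is the expectation over $(x_k,y_k)$ with the other observations held fixed.

## A. Probabilistic lemma: proof of Lemma 1

Let $f(z)=\cosh\|z\|$, a convex differentiable function on $\mathcal H$. We first show that, for every $z\in\mathcal H$ and every bounded $\mathcal H$-valued function $a=a(x)$ with $b\|a\|\le5/8$,
$$\mathbb E\Big[f\big(z+ra-\mathbb E[ra]\big)\,e^{-\nu\|a\|^2}\Big]\le f(z).\tag{6}$$

Put $w=z-\mathbb E[ra]$. Fix $x$, let $\alpha=\|a\|$, and write $\langle w,a\rangle=c\|w\|\alpha$ with $|c|\le1$. Then
$$\|w+ra\|^2=\tfrac{1+c}2(\|w\|+r\alpha)^2+\tfrac{1-c}2(\|w\|-r\alpha)^2 .$$
The function $s\mapsto\cosh\sqrt s$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Hence
$$f(w+ra)\le p_+e^{r\alpha}+p_-e^{-r\alpha},\qquad p_\pm=\tfrac12\big(\cosh\|w\|\pm c\sinh\|w\|\big)\ge0 .$$

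Given $x$, the residual $r$ lies in an interval of length $2$. Its mean is $h=g_*(x)-g_\lambda(x)$, and $|h|\le b$. We apply Hoeffding's lemma, and then the inequality $e^s\le(1+s)e^{s^2}$ for $s\ge-5/8$:
$$\mathbb E[e^{\pm r\alpha}\,|\,x]\le e^{\pm h\alpha+\alpha^2/2}\le(1\pm h\alpha)\,e^{\nu\alpha^2}.$$
(The scalar inequality holds because $\ln(1+s)-s+s^2$ has derivative $s(1+2s)/(1+s)$ and is nonnegative at $-5/8$ and at $0$.) Therefore
$$\mathbb E\big[f(w+ra)e^{-\nu\alpha^2}\,\big|\,x\big]\le\cosh\|w\|+ch\alpha\sinh\|w\|=f(w)+\langle\nabla f(w),ha\rangle .$$
Averaging over $x$ gives $f(w)+\langle\nabla f(w),z-w\rangle$, which is at most $f(z)$ by convexity. This proves (6).

Now let
$$M_k=f\Big(\theta\sum_{j=k}^nP_j\varepsilon_j\Big)\exp\Big(-\nu\theta^2\sum_{j=k}^n\|P_jK_j\|^2\Big).$$
Inequality (6) with $a(x)=\theta P_kK_x$ gives $\mathbb E_kM_k\le M_{k+1}$. Hence $\mathbb EM_1\le M_{n+1}=1$. ∎

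## B. Proofs of the SGD results

### B.1 The quadratic variation: proof of Lemma 2

**Step 1: deterministic weights.** Let $A=\mathbb EA_k=I-\gamma H$, and let $C=\tau^2I-A^2=\gamma\Sigma(\tau I+A)$, so that $0\preccurlyeq C\preccurlyeq2\gamma\Sigma$. Define
$$Q_k=\mathbb EP_k=\gamma\sum_{i=\max(k,m)}^nA^{i-k},\qquad B_1=0,\quad B_{k+1}=AB_k+Q_k,\qquad G_k=AQ_k-CB_k .$$
The operators $B_k$ and $G_k$ serve for a summation by parts in Step 2, through the identities
$$AQ_k=G_k+CB_k,\qquad\tau^2Q_k=AG_k+CB_{k+1}.\tag{7}$$
All the operators in this step are functions of $\Sigma$, so we may compute with them as with scalars. We claim that
$$\|G_k\|\le1/\lambda,\qquad\sum_{k=1}^nG_k^2\preccurlyeq\sum_{k=1}^nQ_k^2\preccurlyeq NH^{-2}.\tag{8}$$

Indeed, $\gamma\sum_{j\ge0}A^j=H^{-1}$ gives
$$0\preccurlyeq Q_k\preccurlyeq H^{-1},\qquad\sum_{k=1}^nQ_k\preccurlyeq NH^{-1},\qquad0\preccurlyeq CB_k\preccurlyeq2\Sigma H^{-2}\preccurlyeq I/\lambda .$$
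The first two bounds give the last inequality of (8). Also, $G_k$ is a difference of two operators lying between $0$ and $I/\lambda$, which gives the first inequality. For the middle one, expand the squares to get
$$G_k^2+CB_{k+1}^2=\tau^2(Q_k^2+CB_k^2)\preccurlyeq Q_k^2+CB_k^2,$$
and sum over $k$.

**Step 2: a telescoping sum.** Let $D_k=P_k-Q_k$. By (4), $P_{k-1}=P_kA_k+\gamma\mathbf 1_{k>m}I$, and $Q_k$ satisfies the same recursion with $A$ in place of $A_k$. Hence $D_n=0$ and
$$P_kA_k=D_{k-1}+AQ_k,\qquad D_kA-D_{k-1}=\gamma P_k(K_k\otimes K_k-\Sigma).\tag{9}$$
By backward induction, every $D_k$ is trace class.

The step-size condition says exactly that $2\tau-\gamma R^2\ge1$. Therefore
$$A_k^2=\tau^2I-\gamma(2\tau-\gamma\|K_k\|^2)K_k\otimes K_k\preccurlyeq\tau^2I-\gamma K_k\otimes K_k .$$
Multiply by $P_k$ on the left and $P_k^*$ on the right, and use the first identity in (9):
$$
\begin{aligned}
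\gamma\|P_kK_k\|^2&\le\operatorname{tr}\big[\tau^2(D_k+Q_k)(D_k+Q_k)^*-(D_{k-1}+AQ_k)(D_{k-1}+AQ_k)^*\big]\\
&\le\operatorname{tr}(CQ_k^2)+\operatorname{tr}(D_kD_k^*-D_{k-1}D_{k-1}^*)+2\operatorname{tr}(\tau^2Q_kD_k-AQ_kD_{k-1}).
\end{aligned}
$$
By (7), the last trace equals
$$\operatorname{tr}\big(G_k(D_kA-D_{k-1})\big)+\operatorname{tr}(CB_{k+1}D_k)-\operatorname{tr}(CB_kD_{k-1}).$$
By the second identity in (9), the first of these three terms is $\gamma(Z_k-\mathbb E_kZ_k)$, where $Z_k=\langle G_kK_k,P_kK_k\rangle$. Setting $\Phi_k=\operatorname{tr}(D_kD_k^*+2CB_{k+1}D_k)$, we have shown
$$\gamma\|P_kK_k\|^2\le2\gamma\operatorname{tr}(\Sigma Q_k^2)+2\gamma(Z_k-\mathbb E_kZ_k)+\Phi_k-\Phi_{k-1}.$$
We have $\Phi_n=0$ because $D_n=0$, and $\Phi_0\ge0$ because $B_1=0$. Summing over $k$ and using (8),
$$V\le2NT+2W,\qquad W=\sum_{k=1}^n(Z_k-\mathbb E_kZ_k).\tag{10}$$

**Step 3: a scalar Chernoff bound.** By (8), $|Z_k|\le L\|G_kK_k\|\le L^2$. Take $\beta=8/(5L^2)$. The inequality $e^s\le1+s+s^2$ holds for $s\le8/5$, since $(e^s-1-s)/s^2$ is increasing and $e^{8/5}<5$. It gives
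$$\mathbb E_ke^{\beta(Z_k-\mathbb E_kZ_k)}\le\exp\big(\beta^2\,\mathbb E_kZ_k^2\big)\le\exp\big(\beta^2L^2\operatorname{tr}(\Sigma G_k^2)\big).$$
The right side is deterministic, and $Z_k$ depends only on $x_k,\dots,x_n$. Applying $\mathbb E_1,\dots,\mathbb E_n$ in turn and using (8), we get $\mathbb Ee^{\beta W}\le e^{\beta^2L^2NT}$. By Markov's inequality, with probability at least $1-e^{-u}$,
$$W\le\beta L^2NT+u/\beta=\tfrac85NT+\tfrac58L^2u .$$
Inserting this in (10) proves the lemma. ∎

### B.2 Averaged SGD: proof of Theorem 1

Let $u=Nt^2/E_t$. By (5) and $\|A_k\|\le\tau$, it suffices to show that $\mathbb P(\|S\|\ge Nt)\le3e^{-u}$.

Let $\omega=\frac85(1+2b)Lt/E_t\in(0,1]$, so that $1-\omega=21(1+b^2)T/E_t$. Choose $\theta=2t/E_t$. Then
$$\theta Nt=2u,\qquad\theta L=\frac{5\omega}{4(1+2b)},$$
and in particular $\theta bL\le5/8$.

Let $v=\frac{26}5NT+\frac54L^2u$. Since $\nu\le1+b^2$ and $\nu\le\frac12(1+2b)^2$,
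$$\nu\theta^2v=\Big(\frac{104}5\,\frac{\nu T}{E_t}+\frac{125}{64}\,\frac{\nu\,\omega^2}{(1+2b)^2}\Big)u\le(1-\omega+\omega^2)u\le u .$$
On the event $\{\|S\|\ge Nt,\ V\le v\}$ we therefore have $\cosh(\theta\|S\|)e^{-\nu\theta^2V}\ge e^u/2$. By Lemma 1 and Markov's inequality, this event has probability at most $2e^{-u}$. By Lemma 2, $\mathbb P(V>v)\le e^{-u}$. ∎

## C. Classification error: proof of Theorem 2

Take $m=\lfloor n/2\rfloor$, so that $N\ge(n+1)/2$. The function $\bar g_n^{\rm tail}$ is a positive multiple of $\bar g$, so the two have the same testing error.

We have $\frac1N\sum_{i=m}^n\tau^i\le\tau^{n/2}$. This is clear for even $n$. For odd $n$ we have $N\ge3$, so the mean is at most $\tau^m(1+\tau+\tau^2)/3\le\tau^{m+1/2}$. The last step holds because $\sqrt\tau-(1+\tau+\tau^2)/3$ is concave and is nonnegative at $1/2$ and at $1$.

By the condition on $n$, the first term in Theorem 1 is thus at most $e^{-\gamma\lambda n/2}\|g_0-g_\lambda\|\le\delta/(5R)$. Choose $t=3\delta/(10R)$. Then $\|\bar g-g_\lambda\|<\delta/(2R)$ outside an event of probability at most $3e^{-Nt^2/E_t}$, and
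$$\frac{Nt^2}{E_t}\ge\frac{(n+1)\,\delta^2}{\frac{1400}3R^2(1+b^2)T+\frac{32}3\,\delta R^2(1+2b)/\lambda}\ge\delta^2K_R(n+1),$$
because $1400/3<2^9$. The first claim follows from (2). The second follows since $\mathcal R-\mathcal R^*\le1$. ∎

## D. The misspecified case: proof of Proposition 1

We use the standard change-of-measure argument, with two close distributions whose ridge solutions have opposite signs at one point.

**The distributions.** Let $s>0$ be small; all $O(\cdot)$ terms refer to $s\to0$. Take the linear kernel on the four points
$$(s,0),\qquad(1,0),\qquad(0,s),\qquad x^\circ=(1,-\tfrac12).$$
Let $y\equiv1$, $g_0=0$, $\lambda=s^3$, $R=2$, $\gamma=1/5$ and $\delta=1/2$. For $\kappa\in\{0,4\}$, put $p_\kappa=s^2/2+\kappa s^3$. The law $\rho_\kappa$ gives mass $s^5$ to $x^\circ$ and divides the rest among the first three points in the proportions $\frac12-p_\kappa$, $p_\kappa$, $\frac12$.

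Let $w\in\mathbb R^2$ be the least-squares solution under $\rho_\kappa$ with regularization $j\lambda$, where $j\in\{0,1\}$. Thus $j=0$ gives $\tilde g_*$ and $j=1$ gives $g_\lambda$. Without the atom $x^\circ$, the covariance is diagonal and
$$w_1=\frac{(\frac12-p_\kappa)s+p_\kappa}{(\frac12-p_\kappa)s^2+p_\kappa+js^3}=\frac1{2s}+\frac{1-\kappa-j}2+O(s),\qquad w_2=\frac1{s+2js^2}=\frac1s-2j+O(s).$$
The atom changes $\Sigma$ and $\mathbb E[yx]$ by $O(s^5)$. Since $\|\Sigma^{-1}\|=O(s^{-2})$ and $\|w\|=O(s^{-1})$, it changes $w$ by $O(s^2)$, and the expansions remain valid.

**The printed bound under $\rho_0$.** Up to $O(s)$, the values of $g_\lambda$ at the four points are $\frac12$, $\frac1{2s}$, $1$ and $1$. So (A1)–(A4) hold for small $s$. Moreover $\|\tilde g_*-g_\lambda\|_\infty=O(1)$ and $T\le\operatorname{tr}\Sigma^{-1}=O(s^{-2})$. The printed exponent is therefore at least $c_1s^3n$, for an absolute constant $c_1>0$.

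**A lower bound.** Let $q_\kappa$ be the probability that $\bar g_n^{\rm tail}(x^\circ)<0$ when the data have law $\rho_\kappa$. Under $\rho_4$ we have $g_\lambda(x^\circ)=-1+O(s)$. Theorem 1, which does not require (A4), then gives $q_4\ge1/2$ for all large $n$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\rho_4\|\rho_0)\le16s^6\Big(\frac1{p_0}+\frac1{1/2-p_0}\Big)\le c_2s^4,$$
for an absolute constant $c_2$. By the data-processing inequality,
$$n\,\mathrm{KL}(\rho_4\|\rho_0)\ge q_4\ln(1/q_0)-\ln2 .$$
Hence $q_0\ge\frac14e^{-2c_2s^4n}$ for all large $n$.

Under $\rho_0$, the output fails to be a Bayes classifier with probability at least $q_0$, and its expected excess error is at least $s^5q_0$. Fix $s$ small enough that $2c_2s<c_1$. For all large $n$, both quantities then exceed any fixed multiple of $e^{-c_1s^3n}$. ∎
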